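\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{deff}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{\circ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GE}{\mathrm{GE}_{\mathcal S}}
\newcommand{\tail}{\mathrm{tail}_M}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}
\title{On Dimension-Free Sample Complexity for Deep Compound Gaussian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) obtained by unrolling compound Gaussian least squares reconstruct images well after training on very few examples. Known generalization error bounds do not explain this, because they are informative only when the number $N_s$ of training signals exceeds the signal dimension $n$. In this paper, we first show that this requirement is real. For the deep regularized compound Gaussian network in its original form, every uniform bound needs $\Omega(n)$ signals, even for a Gaussian prior and a well-conditioned sensing matrix. We then show that two changes, an absolute value in the first layer and entrywise clipping of the gradient, make the required number of signals independent of $n$ for every sensing matrix of bounded norm. Neither change suffices alone. More generally, for a modified network of fixed depth with $W$ parameters, the generalization error tends to zero with $W/(nN_s)$, and this ratio is sharp. For Gaussian sensing matrices and $N_s\le n$ we obtain the rate $n^{o(1)}\sqrt{W/(nN_s)}$. This rate also holds for the original network with a scalar covariance, which therefore generalizes from one image. The main step is to prove that the Tikhonov layers cannot concentrate their energy on a few entries.
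\end{abstract}

\section*{Nomenclature}
\noindent\begin{tabular}{ll}
$\odot$ & Entrywise product. Scalar functions also act entrywise on vectors.\\
$\rms{\bm v}$ & $=\norm{\bm v}_2/\sqrt n$, the per-pixel norm, for $\bm v$ of any length.\\
$\norm{\cdot}_2,\ \norm{\cdot}_F,\ \norm{\cdot}_*$ & Spectral, Frobenius and nuclear norms of a matrix.\\
$\tail(\bm v)$ & $=\rms{\bm v\odot 1\{|\bm v|>M\}}$.\\
$\mathcal P_{a,b}$ & Entrywise clipping to $[a,b]$.\\
$\rho_\xi$ & Projection onto the Euclidean ball of radius $\xi$.\\
$\mathcal T_{\bm y}(\bm z)$ & $=(ZA^TAZ+P^{-1})^{-1}ZA^T\bm y$, where $Z=\Diag(\bm z)$.\\
$I(\cdot\,;\cdot)$ & Mutual information, in nats.
\end{tabular}

\section{Introduction}

\IEEEPARstart{T}{raining} data are scarce in many imaging problems. Algorithm unrolling~\cite{GL} responds by building a DNN from an iterative solver, so that the measurement model and a signal prior do not have to be learned. The compound Gaussian network (CG-Net)~\cite{CGNet} and the deep regularized compound Gaussian network (DR-CG-Net)~\cite{DRCGNet} do this for the compound Gaussian (CG) prior~\cite{WSW}. Their reported advantage over other networks is largest when the training set is small.

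Lyons, Raj and Cheney~\cite{LRC} proved generalization error bounds (GEBs) for these networks. For signals whose entries are of order one, their bounds are of order $\sqrt{n\ln(n)/N_s}$ for DR-CG-Net and $n\sqrt{\ln(n)/N_s}$ for CG-Net. (They state the first for signals in the unit ball, where both the bound and the loss are smaller by a factor $\sqrt n$.) A $128\times128$ image then calls for more than $10^4$ examples. They left open whether these networks provably generalize from small datasets, suggested that the Tikhonov layers would have to be exploited, and asked for PAC-Bayes bounds. Rademacher bounds for other unrolled networks~\cite{SBR,KP}, surveyed in~\cite{CMR}, likewise count an image as one sample. Dimension-free bounds are known for learning a single linear Tikhonov estimator under a trace-class prior~\cite{ADLRS}.

We address these questions by showing when an image counts as $n$ samples. Specifically, we:
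\begin{enumerate}
\item Prove that a CG network with an even first layer and entrywise gradient clipping has generalization error at most $\Phi(W/(nN_s))$. Here $\Phi(0+)=0$, and $\Phi$ depends neither on the dimensions nor on the sensing matrix, beyond a bound on its norm. For DR-CG-Net the sample complexity falls from $\mathcal O(n\ln n)$ to $\mathcal O(1)$. A PAC-Bayes form holds in expectation.
\item Prove the rate $n^{o(1)}\sqrt{W/(nN_s)}$ for Gaussian sensing matrices. When $W$ is bounded, this requires no change to the network. For arbitrary matrices, we give an explicit bound in terms of the activations on the training set.
\item Prove that both changes are necessary. DR-CG-Net needs $\Omega(n)$ signals without the first and $\Omega(\sqrt n)$ without the second. In particular, the sample requirement in~\cite{LRC} for the original DR-CG-Net is optimal in $n$ up to a logarithm.
\end{enumerate}

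It is known that one large example can replace many small ones when the predictor is stable. See~\cite{LHG,BS} for structured prediction, and Bubeck and Sellke~\cite{BuS} for a bound of order $\sqrt{W/(nN_s)}$ for uniformly Lipschitz classes on isoperimetric data. These results assume the stability. CG networks are not uniformly Lipschitz, because they multiply data-dependent vectors and invert data-dependent matrices, and our lower bounds show that the conclusion can fail for them. Our main task is therefore to prove a suitable form of stability.

The passage from stability to generalization follows the information and transport method of~\cite{XR,RBTS}. Measuring stability on the training set is in the spirit of~\cite{WM}. For Gaussian matrices we use Stein's formula column by column, an idea from the work of Bellec and Zhang~\cite{BZ}. Entrywise bounds are known for Lipschitz first-order iterations with a random matrix~\cite{Han}, and reweighted least squares has been analyzed with a fresh Gaussian matrix at every step~\cite{KRM}. Here one matrix is reused in exact reweighted solves, and in our main theorem that matrix is arbitrary.

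\subsection{Generalization Error}

Let $A\in\R^{m\times n}$ and $\bm y=A\bm c+\bm\nu$. We write $X=(\bm c,\bm\nu)$ and denote its law by $\mathcal D$. A training set $\mathcal S=(X_1,\dots,X_{N_s})$ consists of independent draws from $\mathcal D$, which is the same information as the pairs $(\bm y_i,\bm c_i)$. For a network $\widehat{\bm c}(\cdot\,;\Theta)$ with $\Theta\in\Omega$ and a loss $L$, put $\mathcal E(X,\Theta)=L(\widehat{\bm c}(\bm y;\Theta),\bm c)$. The \textbf{empirical loss}, \textbf{actual loss} and \textbf{generalization error} are
\[
\mathcal L_{\mathcal S}(\Theta)=\frac1{N_s}\sum_{i=1}^{N_s}\mathcal E(X_i,\Theta),\qquad
\mathcal L(\Theta)=\E\,\mathcal E(X,\Theta),\qquad
\GE(\Theta)=|\mathcal L(\Theta)-\mathcal L_{\mathcal S}(\Theta)|.
\]
We study $\E\sup_\Theta\GE(\Theta)$. This quantity covers every training procedure, and it bounds the expected excess loss of an empirical minimizer over the best network in the class. Markov's inequality turns each of our upper bounds into a bound in probability.

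\section{Generalized Compound Gaussian Network}

We recall the generalized compound Gaussian network (G-CG-Net) of~\cite{LRC}, using a single index for its steps.

\subsection{Iterative Algorithm}

The CG prior represents a signal as the product of a scale variable $\bm z$ and a Gaussian variable $\bm u$. CG least squares estimates both by alternating descent on
\begin{equation}\label{eq:cost}
\tfrac12\norm{\bm y-A(\bm z\odot\bm u)}_2^2+\tfrac12\bm u^TP^{-1}\bm u+\mathcal R(\bm z).
\end{equation}
Put $\bm w=A^T(\bm y-A(\bm z\odot\bm u))$. The gradient of the first term in $\bm z$ is $-\bm u\odot\bm w$. The minimizer of \eqref{eq:cost} in $\bm u$ is the Tikhonov solution $\mathcal T_{\bm y}(\bm z)$, which is characterized by
\begin{equation}\label{eq:normal}
P^{-1}\bm u=\bm z\odot\bm w.
\end{equation}
Each of $K$ iterations takes $J$ steps in $\bm z$ and then recomputes $\bm u$.

\subsection{Unrolled Deep Neural Network (G-CG-Net)}

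Set $\bm x_{-1}=\bm 0$, $\bm v_{-1}=\bm y$, $\bm w_{-1}=A^T\bm y$ and $\bm z_0=g_0(A^T\bm y;\Theta)$. For $0\le\ell\le KJ$ let
\[
\bm u_\ell=\begin{cases}\mathcal T_{\bm y}(\bm z_\ell)& \text{if } J\mid\ell,\\ \bm u_{\ell-1}&\text{otherwise,}\end{cases}
\qquad \bm x_\ell=\bm z_\ell\odot\bm u_\ell,\qquad \bm v_\ell=\bm y-A\bm x_\ell,\qquad \bm w_\ell=A^T\bm v_\ell,
\]
and for $\ell<KJ$ let
\[
\bm z_{\ell+1}=g_{\ell+1}(\bm z_\ell,\bm u_\ell\odot\bm w_\ell;\Theta).
\]
The output is $\widehat{\bm c}=\rho_{c_{\max}}(\bm x_{KJ})$, where $0<c_{\max}\le\infty$. The parameter $\Theta$ consists of the covariance $P$ and the weights of the maps $g_\ell$.

\subsection{Realizations}\label{sec:real}

Let $\varphi$ be a map that limits the size of the gradient. The two realizations in~\cite{LRC} are
\begin{align*}
\text{CG-Net:}\quad& g_\ell(\bm z,\bm d)=\mathcal P_{a,b}\big(\bm z+B_\ell\,\varphi(\bm d-\mu_\ell\psi(\bm z))\big),\\
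\text{DR-CG-Net:}\quad& g_\ell(\bm z,\bm d)=\mathcal P_{0,z_\infty}\big(\bm z+\delta_\ell\,\varphi(\bm d)+\mathcal V_\ell(\bm z)\big).
\end{align*}
The matrices $B_\ell$, the scalars $\mu_\ell,\delta_\ell$ and the convolutional ReLU networks $\mathcal V_\ell$ are learned. The function $\psi$ is the derivative of the regularizer on $[a,b]$, extended by constants, so it is bounded and Lipschitz. The covariance is scalar in CG-Net and tridiagonal in DR-CG-Net, unless we say otherwise.

We scale signals to have entries of order one, so that a typical gradient has norm of order $\sqrt n$. For a constant $\xi$, we distinguish
\begin{align*}
\text{the \emph{original} network:}\quad& \bm z_0=\mathcal P_{0,b}(A^T\bm y/\norm A_2), && \varphi=\rho_{\xi\sqrt n},\\
\text{the \emph{modified} network:}\quad& \bm z_0=\mathcal P_{0,b}(|A^T\bm y|/\norm A_2), && \varphi=\mathcal P_{-\xi,\xi}.
\end{align*}
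Both have the same parameters and the same exact Tikhonov layers.

\section{Generalization Error Bounds}

Section~\ref{sec:ass} states the assumptions. Sections~\ref{sec:arb} and~\ref{sec:gauss} give upper bounds for arbitrary and for Gaussian sensing matrices, and Section~\ref{sec:low} gives lower bounds.

\subsection{Boundedness Assumptions}\label{sec:ass}

Fix a constant $\kappa\ge1$.

\begin{assumption}\label{as:net}
The network and the loss satisfy the following.
\begin{enumerate}
\item $\Omega$ is a compact subset of the ball of radius $\kappa$ in a normed space of dimension $W\ge1$.
\item $P$ is symmetric with spectrum in $[\kappa^{-1},\kappa]$, and $\norm{P-P'}_2\le\kappa\norm{\Theta-\Theta'}$.
\item Each $g_\ell$ takes values in $[0,\kappa]^n$. For $\bm z,\bm z'\in[0,\kappa]^n$ and $\bm d,\bm d'\in\R^n$,
\begin{equation}\label{eq:g}
\rms{g_\ell(\bm z,\bm d;\Theta)-g_\ell(\bm z',\bm d';\Theta')}\le\kappa\big(\rms{\bm z-\bm z'}+\rms{\bm d-\bm d'}+\norm{\Theta-\Theta'}\big),
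\end{equation}
where the argument $\bm z$ is absent for $\ell=0$.
\item $|L(\bm x,\bm c)-L(\bm x',\bm c')|\le\kappa(\rms{\bm x-\bm x'}+\rms{\bm c-\bm c'})$.
\end{enumerate}
The network is \textbf{symmetric} if $g_0(-\bm d;\Theta)=g_0(\bm d;\Theta)$. It is \textbf{saturating} if, for $\ell\ge1$, \eqref{eq:g} holds with $\min(1,|\bm d-\bm d'|)$ in place of $\bm d-\bm d'$.
\end{assumption}

The mean-absolute error $\norm{\bm x-\bm c}_1/n$ satisfies item 4. Give the parameters of the realizations the norm equal to the largest spectral norm of their components, and bound them as in~\cite{LRC}. Both choices of $\varphi$ are $1$-Lipschitz with $\rms{\varphi}\le\xi$, so items 1--3 hold with $\kappa$ independent of $n$. In $g_0$ we may regard $1/\norm A_2$ as one more parameter, ranging over a fixed compact subinterval of $(0,\infty)$. The modified networks are symmetric. They are saturating because $|\mathcal P_{-\xi,\xi}(d)-\mathcal P_{-\xi,\xi}(d')|\le\min(2\xi,|d-d'|)$.

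Next, fix a function $h$ that is square integrable under the standard normal law, and a function $\tau\geq0$ with $\tau(s)\to0$ as $s\to\infty$.

\begin{assumption}\label{as:data}
The signal is $\bm c=h(\bm\chi)\odot\bm u^\star$, where $\bm\chi,\bm u^\star,\bm\nu$ are independent centered Gaussian vectors with $\E\chi_j^2=1$, $\E(u_j^\star)^2\le\kappa$ and $\E\rms{\bm\nu}^2\le\kappa$. For each of their three covariance matrices and each $s>0$, the eigenvalues larger than $s$ have sum at most $n\tau(s)$.

The prior is \textbf{regular} if, in addition, $h$ is $\kappa$-Lipschitz and bounded by $\kappa$, and the three covariances have spectral norm at most $\kappa$.
\end{assumption}

Assumption~\ref{as:data} covers i.i.d.\ scale variables with any law of finite variance, hence sparse and heavy-tailed signals. It also covers correlated log-normal scales and noiseless measurements. The network need not be matched to the prior. Throughout, we write
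\[
\gamma=\frac{W}{nN_s}
\]
for the number of parameters per training pixel.

\subsection{Arbitrary Sensing Matrices}\label{sec:arb}

\begin{theorem}[Dimension-Free Bound for G-CG-Net]\label{thm:main}
There is a nondecreasing function $\Phi$ with $\Phi(0+)=0$, depending only on $\kappa,K,J,h,\tau$, with the following property. Let Assumptions~\ref{as:net} and~\ref{as:data} hold and let the network be symmetric and saturating. Then for all $n,m,N_s$ and every $A\in\R^{m\times n}$ with $\norm A_2\le\kappa$,
\begin{equation}\label{eq:main}
\E\sup_{\Theta\in\Omega}\GE(\Theta)\le\Phi\Big(\frac W{nN_s}\Big).
\end{equation}
Moreover, if a training procedure draws $\widehat\Theta$ from a law $Q_{\mathcal S}$, then for every fixed law $\pi$ on $\Omega$,
\begin{equation}\label{eq:pac}
\E\,\GE(\widehat\Theta)\le\Phi\Big(\frac{1+\E\,\mathrm{KL}(Q_{\mathcal S}\|\pi)}{nN_s}\Big).
\end{equation}
\end{theorem}

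The proof is in Appendix~\ref{app:main}. No randomness, incoherence, locality or lower singular value bound is required of $A$. Counting parameters gives the following.

\begin{corollary}\label{cor:real}
Fix $\kappa,K,J,h,\tau$, the convolutional architecture and $\varepsilon>0$. For the modified networks, $\E\sup_\Theta\GE(\Theta)\le\varepsilon$ holds with
\begin{enumerate}
\item $N_s=\mathcal O(1)$ for DR-CG-Net, where $W=2n+\mathcal O(1)$;
\item $N_s=1$ for DR-CG-Net with a scalar covariance, once $n$ is large enough;
\item $N_s=\mathcal O(n)$ for CG-Net with full matrices $B_\ell$, where $W=\mathcal O(n^2)$.
\end{enumerate}
\end{corollary}

The function $\Phi$ produced by the proof decays very slowly. The next two theorems give explicit rates. For $M\ge1$ define
\[
O_M(X,\Theta)=\sum_{\ell=0}^{KJ}\big(\tail(\bm u_\ell)+\tail(\bm w_\ell)\big),
\]
and let $O_M(\mathcal S,\Theta)$ be its average over the training set. It can be computed in one forward pass, and it vanishes if no entry of any $\bm u_\ell$ or $\bm w_\ell$ exceeds $M$ in magnitude.

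\begin{theorem}[Data-Dependent Bound]\label{thm:cert}
Let Assumptions~\ref{as:net} and~\ref{as:data} hold with a regular prior and a saturating, not necessarily symmetric, network. Let $\norm A_2\le\kappa$ and $\gamma\le1$. There is a constant $C$, depending only on $\kappa$, such that for every $M\ge1$ and $\Lambda=(CM^2)^{KJ+1}$,
\[
\E\sup_{\Theta\in\Omega}\big[\GE(\Theta)-\Lambda\,O_M(\mathcal S,\Theta)\big]_+\le\Lambda\sqrt{\gamma\ln(e/\gamma)}.
\]
\end{theorem}

\subsection{Gaussian Sensing Matrices}\label{sec:gauss}

\begin{theorem}[Bound for Compressive Sensing]\label{thm:gauss}
Let $A$ have i.i.d.\ $\mathcal N(0,1/m)$ entries, independent of the data, with $\kappa^{-1}\le m/n\le\kappa$. Let Assumptions~\ref{as:net} and~\ref{as:data} hold with a regular prior, with $P$ tridiagonal, and with $\Omega$ and the maps $g_\ell$ not depending on $A$. Suppose that either
\begin{enumerate}
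\item[(a)] $W\le\kappa$, or
\item[(b)] the network is symmetric and saturating, and $W$ is arbitrary.
\end{enumerate}
Then for every $\eta>0$ there is $C=C(\kappa,K,J,\eta)$ such that, with probability at least $1-C/n$ over $A$, for all $N_s\le n$,
\[
\E_{\mathcal S}\sup_{\Theta\in\Omega}\GE(\Theta)\le Cn^\eta\sqrt{\frac W{nN_s}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Part (a) applies to the original DR-CG-Net with a scalar covariance, and gives an error of $n^{-1/2+\eta}$ from one training image. This is optimal up to $n^\eta$, since even the zero estimator has a generalization error of order $(nN_s)^{-1/2}$ when $\bm c\sim\mathcal N(\bm 0,I)$. Part (b) gives $n^\eta/\sqrt{N_s}$ for the modified DR-CG-Net with a tridiagonal covariance, in place of $\sqrt{n\ln(n)/N_s}$.

\subsection{Lower Bounds}\label{sec:low}

\begin{theorem}[Both Changes Are Necessary]\label{thm:low}
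There are absolute constants $\kappa,\varepsilon_0,c_0>0$ such that, for every large $n\equiv1\pmod4$, there are a matrix $A\in\R^{n\times n}$ with singular values in $[1/2,2]$ and a centered Gaussian prior with covariance spectrum in $[1/4,4]$ for which the following holds. Consider DR-CG-Net with any $K,J\ge1$, noiseless measurements, the mean-absolute error, $b=z_\infty=1$ and $c_{\max}\ge3\sqrt n$. Let $\Omega$ contain all parameters with $P$ diagonal with spectrum in $[\kappa^{-1},\kappa]$, $\delta_\ell\in[0,\kappa]$ and $\mathcal V_\ell=0$. Then $\E\sup_\Theta\GE(\Theta)\ge\varepsilon_0$ in each of these cases:
\begin{enumerate}
\item[(a)] $\bm z_0$ is the original initialization, $\varphi$ is $\rho_{2\sqrt n}$ or $\mathcal P_{-2,2}$, and $N_s\le c_0n$;
\item[(b)] $\bm z_0$ is the modified initialization, $\varphi=\rho_{2\sqrt n}$, and $N_s\le c_0\sqrt n$.
\end{enumerate}
\end{theorem}

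The proof is in Appendix~\ref{app:low}. For the same matrix and prior, Theorem~\ref{thm:main} shows that $\mathcal O(1)$ signals suffice once both changes are made. Thus, with $\varphi=\mathcal P_{-2,2}$, a single absolute value separates sample complexity $\Omega(n)$ from $\mathcal O(1)$.

\textbf{Observation:} Two other features of the upper bounds are also necessary. In both examples take $A=I$, $\bm\nu=\bm 0$, $\bm c\sim\mathcal N(\bm 0,I)$, $c_{\max}=\infty$ and the mean-absolute error.

First, $\gamma$ must be small. Let $\bm z_\ell\equiv\bm 1$ and let $P$ be block diagonal, with blocks of size $4N_s$ and spectrum in $[1/4,4]$. Then $\gamma\le3$, and the reconstruction error is $(I+P)^{-1}\bm c$. In each block, set $P=4$ on the span of the training vectors and $P=1/4$ on its complement. The expected empirical loss is $0.2\sqrt{2/\pi}$. The diagonal entries of $(I+P)^{-2}$ are at most $1$ and average at least $\frac34(\frac45)^2$, so the actual loss is at least $0.48\sqrt{2/\pi}$.

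Second, no bound of the form $\mathrm{poly}(KJ)\,\gamma^{a}$ with $a>0$ holds under Assumption~\ref{as:net}. Take $P=I$, $\bm z_0=\mathcal P_{0,1}(|\bm y|)$ and $[g_\ell(\bm z,\bm d)]_j=z_{\lceil j/2\rceil}$. After $\lceil\log_2n\rceil$ steps the loss is $\norm{\bm c}_1/(n(1+\min(1,c_1^2)))$. Its fluctuations are of order one, although $\gamma=1/n$ for $W=N_s=1$.

\section{Stability Property of G-CG-Net}\label{sec:stab}

In this section, we show that a symmetric saturating network is continuous around typical inputs, uniformly in the dimension. The argument alternates between two facts. An odd vector that is stable has little energy in large entries. A vector with little energy in large entries stays stable when it is multiplied by a scale variable.

\subsection{Stable Features}

We start with two inequalities in which only the unprimed vectors need to have small tails.

\begin{lemma}\label{lem:prod}
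For $M\ge1$, $\bm z,\bm z'\in[0,\kappa]^n$ and $\bm u,\bm u',\bm w,\bm w'\in\R^n$,
\begin{align}
\rms{(\bm z-\bm z')\odot\bm u}&\le M\rms{\bm z-\bm z'}+\kappa\,\tail(\bm u),\label{eq:gate}\\
\rms{\min(1,|\bm u\odot\bm w-\bm u'\odot\bm w'|)}&\le2M(\rms{\bm u-\bm u'}+\rms{\bm w-\bm w'})+\tail(\bm u)+\tail(\bm w).\label{eq:prod}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:gate}, split the entries according to whether $|u_j|\le M$. We check \eqref{eq:prod} entrywise. If $|u_j|>M$, $|w_j|>M$ or $|u_j-u_j'|\ge1$, then the corresponding entry on the right is at least $1$. Otherwise $|u_j'|\le2M$ and $|u_jw_j-u_j'w_j'|\le|w_j||u_j-u_j'|+|u_j'||w_j-w_j'|$.
\end{proof}

Until Section~\ref{sec:explicit}, the hypotheses of Theorem~\ref{thm:main} are in force. A \emph{feature} is a vector-valued function $f(X,\Theta)$, and it is called even or odd according to its parity in $X$. Constants may depend on $\kappa,K,J,h,\tau$ and on which step of the construction produced the feature. They never depend on $n,m,W,A$ or $\Theta$. Note that $\E\rms X^2\le C$.

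\begin{deff}\label{def:stable}
A feature $f$ is \textbf{stable} if $\rms{f(X,\Theta)}\le C(1+\rms X)$ for all arguments, and for every $\eta>0$ there is $C_\eta$ such that
\[
\E\rms{f(X,\Theta)-f(X',\Theta')}\le\eta+C_\eta\big(\E\rms{X-X'}+\E\norm{\Theta-\Theta'}\big)
\]
whenever $X\sim\mathcal D$, $\Theta\in\Omega$ is deterministic, and $(X',\Theta')\in\R^{n+m}\times\Omega$ is any random pair on the same probability space.
\end{deff}

The law of $X'$ is unrestricted and $\Theta'$ may depend on $X'$. This will let us take $X'$ to be a training signal and $\Theta'$ to be the trained parameter.

\begin{lemma}\label{lem:closure}
The features $\bm c$ and $\bm\nu$ are stable. Stability is preserved by sums, by maps with bounded Lipschitz constant that fix the origin, by $g_0$, and by multiplication by $P^{-1}$. If for every $\eta>0$ there is a stable $f_\eta$ with $\rms{f-f_\eta}\le\eta(1+\rms X)$ for all arguments, then $f$ is stable.
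\end{lemma}
\begin{proof}
Only the last two claims need an argument. Write $f'=f(X',\Theta')$. We have
\[
\rms{P^{-1}f-P'^{-1}f'}\le\kappa\rms{f-f'}+C(1+\rms X)\norm{\Theta-\Theta'}.
\]
Since $\norm{\Theta-\Theta'}\le2\kappa$, Cauchy--Schwarz bounds the mean of the last term by $C(\E\norm{\Theta-\Theta'})^{1/2}\le\eta+C_\eta\E\norm{\Theta-\Theta'}$. For limits, use
\[
\rms{f-f'}\le\rms{f_\eta-f_\eta'}+\eta(2+2\rms X+\rms{X-X'}).\qedhere
\]
\end{proof}

\subsection{Delocalization of Odd Features}

We use Lemma~\ref{lem:dec} from Appendix~\ref{app:pre}. It provides a function $\omega$ with $\omega(0+)=0$ such that, for any random variable $T$, there is $X'\sim\mathcal D$ independent of $T$ with $\E\rms{X-X'}\le\omega(I(T;X)/n)$.

\begin{prop}\label{prop:deloc}
If $f$ is $\R^n$-valued, odd and stable, then $\E\,\tail(f(X,\Theta))\to0$ as $M\to\infty$, uniformly in $n,m,W,A$ and $\Theta$.
\end{prop}
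\begin{proof}
Fix $\Theta$ and omit it from the notation. Let $p\in(0,1)$ and $k=\lfloor pn\rfloor$. Let $f^{[k]}$ keep the $k$ entries of $f$ of largest magnitude and set the others to zero. If $\rms f\le M\sqrt p$, then at most $k$ entries exceed $M$ in magnitude. Hence in all cases
\[
\tail(f)\le\rms{f^{[k]}}+\frac{\rms f^2}{M\sqrt p}.
\]
The first term vanishes if $k=0$, so let $k\ge1$. Take a $1/2$-net of the unit sphere of each $k$-dimensional coordinate subspace. The union of these nets has at most $(5en/k)^k\le\exp(np\ln(5e/p))$ points. Let $T$ be a point of the union that maximizes $\langle T,f(X)\rangle$. Then
\[
\norm{f^{[k]}(X)}_2\le2\langle T,f(X)\rangle,\qquad I(T;X)\le np\ln(5e/p).
\]
Take $X'$ from Lemma~\ref{lem:dec}. Since $\mathcal D$ is symmetric and $f$ is odd, $\E f(X')=\bm 0$. Independence then gives $\E\langle T,f(X')\rangle=0$, and so $\E\rms{f^{[k]}(X)}\le2\E\rms{f(X)-f(X')}$. Therefore
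\[
\E\,\tail(f)\le2\eta+2C_\eta\,\omega\big(p\ln(5e/p)\big)+\frac C{M\sqrt p}.
\]
Choose $\eta$, then $p$, then $M$.
\end{proof}

\begin{corollary}\label{cor:gate}
Let $\bm z$ be an even stable feature with values in $[0,\kappa]^n$, and let $f$ be $\R^n$-valued, odd and stable. Then $\bm z\odot f$ is odd and stable.
\end{corollary}
\begin{proof}
By \eqref{eq:gate},
\[
\rms{\bm z\odot f-\bm z'\odot f'}\le M\rms{\bm z-\bm z'}+\kappa\,\tail(f)+\kappa\rms{f-f'}.
\]
Choose $M$ by Proposition~\ref{prop:deloc} so that the middle term has mean at most $\eta$. Then use the stability of $\bm z$ with $\eta/M$ and that of $f$ with $\eta/\kappa$.
\end{proof}

\subsection{Properties of the Tikhonov Solution}

A direct perturbation bound for $\mathcal T_{\bm y}(\bm z)$ involves the tail of $\mathcal T_{\bm y}(\bm z)$, while Proposition~\ref{prop:deloc} controls that tail only once stability is known. We avoid this circularity by working along an iterative solver.

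\begin{prop}\label{prop:tik}
If $\bm z$ is an even stable feature with values in $[0,\kappa]^n$, then $\mathcal T_{\bm y}(\bm z)$ is odd and stable.
\end{prop}
\begin{proof}
Let $\bm u^{(0)}=\bm 0$ and
\[
\bm u^{(i+1)}=\bm u^{(i)}+\frac1{2\kappa^4}\Big(\bm z\odot A^T\big(\bm y-A(\bm z\odot\bm u^{(i)})\big)-P^{-1}\bm u^{(i)}\Big).
\]
Each $\bm u^{(i)}$ is odd and stable, by Lemma~\ref{lem:closure} and two applications of Corollary~\ref{cor:gate} per step. The spectrum of $ZA^TAZ+P^{-1}$ lies in $[\kappa^{-1},2\kappa^4]$. Hence, for all arguments,
\[
\rms{\bm u^{(i)}-\mathcal T_{\bm y}(\bm z)}\le\Big(1-\frac1{2\kappa^5}\Big)^i\kappa^3\rms{\bm y}.
\]
The last claim of Lemma~\ref{lem:closure} completes the proof.
\end{proof}

\subsection{Stability of Network Outputs}

\begin{theorem}\label{thm:stable}
Every $\bm z_\ell$ is even and stable. The features $\bm u_\ell,\bm x_\ell,\bm v_\ell,\bm w_\ell$ and $\widehat{\bm c}$ are odd and stable.
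\end{theorem}
\begin{proof}
The claim for $\bm z_0$ follows from symmetry and Lemma~\ref{lem:closure}. Assume the claims for $\bm z_\ell$ and for all earlier steps. Proposition~\ref{prop:tik}, Corollary~\ref{cor:gate} and Lemma~\ref{lem:closure} give them for $\bm u_\ell,\bm x_\ell,\bm v_\ell,\bm w_\ell$. The product $\bm u_\ell\odot\bm w_\ell$ is even, so $\bm z_{\ell+1}$ is even. Saturation and \eqref{eq:prod} give
\begin{multline}\label{eq:update}
\rms{\bm z_{\ell+1}-\bm z_{\ell+1}'}\le\kappa\big(\rms{\bm z_\ell-\bm z_\ell'}+2M\rms{\bm u_\ell-\bm u_\ell'}+2M\rms{\bm w_\ell-\bm w_\ell'}\\+\tail(\bm u_\ell)+\tail(\bm w_\ell)+\norm{\Theta-\Theta'}\big).
\end{multline}
Choosing $M$ first, as in Corollary~\ref{cor:gate}, shows that $\bm z_{\ell+1}$ is stable. Finally, $\rho_{c_{\max}}$ is $1$-Lipschitz.
\end{proof}

We remark that the bound on $\norm A_2$ can be removed from Theorems~\ref{thm:main} and~\ref{thm:stable}, which is relevant to ill-conditioned problems such as tomography. Suppose that the scale variables lie in $[\kappa^{-1},\kappa]^n$, and that $\bm v_\ell$ and $\bm w_\ell$, including $\bm w_{-1}=A^T\bm y$, are divided by $1+\norm A_2^2$ before use. In Proposition~\ref{prop:tik}, compute $\bm z\odot\mathcal T_{\bm y}(\bm z)$ instead by the iteration
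\[
\bm x\leftarrow(A^TA+\kappa^3I)^{-1}\big(A^TA\bm c+A^T\bm\nu+(\kappa^3I-Z^{-1}P^{-1}Z^{-1})\bm x\big).
\]
It contracts by the factor $1-\kappa^{-6}$. It uses only multiplication by the even stable feature $1/\bm z$ and linear maps whose norms are bounded uniformly in $A$. The rest of the proof is unchanged.

\subsection{An Explicit Perturbation Bound}\label{sec:explicit}

For the explicit rates we compare two runs of the network, with data $(A,\Theta,X)$ and $(A',\Theta',X')$. We call the unprimed run the \emph{reference run}. Let $\Delta=A'-A$ and $M\ge1$, and for $-1\le\ell\le KJ$ set
\begin{multline*}
D_\ell=\rms{X-X'}+(1+\rms X)\norm{\Theta-\Theta'}+\sum_{k=0}^\ell\big(\tail(\bm u_k)+\tail(\bm w_k)\big)\\
+\sum_{k=-1}^\ell\big(\rms{\Delta(\bm c-\bm x_k)}+\rms{\Delta^T\bm v_k}\big).
\end{multline*}

\begin{prop}\label{prop:explicit}
Let Assumption~\ref{as:net} hold. Suppose that the network is saturating, or that all entries of $\bm u_k,\bm w_k,\bm u_k',\bm w_k'$ with $0\le k\le\ell$ are at most $M$ in magnitude. Then each of $\bm u_\ell,\bm x_\ell,\bm v_\ell,\bm w_\ell,\bm z_{\ell+1}$ that is defined differs between the two runs by at most $\Lambda D_\ell$ in $\rms\cdot$. For $\ell=KJ$, the losses also differ by at most $\Lambda D_{KJ}$. Here $\Lambda=(CM^2)^{KJ+1}$, and $C$ is a fixed polynomial in $\kappa+\norm A_2+\norm{A'}_2$.
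\end{prop}
\begin{proof}
For any $\widetilde{\bm x}$, the vector $\widetilde{\bm v}=\bm y'-A'\widetilde{\bm x}$ satisfies
\begin{align*}
\widetilde{\bm v}-\bm v_\ell&=A'(\bm c'-\bm c)+(\bm\nu'-\bm\nu)+\Delta(\bm c-\bm x_\ell)-A'(\widetilde{\bm x}-\bm x_\ell),\\
A'^T\widetilde{\bm v}-\bm w_\ell&=A'^T(\widetilde{\bm v}-\bm v_\ell)+\Delta^T\bm v_\ell.
\end{align*}
Hence
\begin{equation}\label{eq:res}
\rms{\widetilde{\bm v}-\bm v_\ell}+\rms{A'^T\widetilde{\bm v}-\bm w_\ell}\le C(D_\ell+\rms{\widetilde{\bm x}-\bm x_\ell}).
\end{equation}
Taking $\widetilde{\bm x}=\bm 0$ settles $\ell=-1$ and gives $\rms{\bm z_0-\bm z_0'}\le CD_{-1}$.

For $\ell\ge0$ let $e_\ell=D_\ell+\max_{k\le\ell}\rms{\bm z_k-\bm z_k'}$. If $J\mid\ell$, take $\widetilde{\bm x}=\bm z_\ell'\odot\bm u_\ell$. By \eqref{eq:normal},
\[
(Z'A'^TA'Z'+P'^{-1})(\bm u_\ell'-\bm u_\ell)=Z'(A'^T\widetilde{\bm v}-\bm w_\ell)+(\bm z_\ell'-\bm z_\ell)\odot\bm w_\ell+(P^{-1}-P'^{-1})\bm u_\ell.
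\]
The inverse of the matrix on the left has norm at most $\kappa$, and $\rms{\bm u_\ell}\le C\rms X$. So \eqref{eq:gate} and \eqref{eq:res} give $\rms{\bm u_\ell'-\bm u_\ell}\le CMe_\ell$. If $J\nmid\ell$, this bound is inherited from the last Tikhonov step.

By \eqref{eq:gate}, and then \eqref{eq:res} with $\widetilde{\bm x}=\bm x_\ell'$, the differences in $\bm x_\ell,\bm v_\ell,\bm w_\ell$ are at most $CMe_\ell$. Inequality \eqref{eq:update} holds under either hypothesis, so $\rms{\bm z_{\ell+1}-\bm z_{\ell+1}'}\le CM^2e_\ell$. Induction gives $e_\ell\le C(CM^2)^\ell D_\ell$, and all claims follow after enlarging $C$.
\end{proof}

\section{Conclusion and Future Work}

At fixed depth, a symmetric saturating CG network generalizes once the number of training pixels is a large multiple of the number of parameters, whatever the sensing matrix. For DR-CG-Net this is a number of images that does not depend on the resolution. The original architecture does not have this property, and the obstruction lies in its first layer and its gradient normalization. With a Gaussian sensing matrix and a scalar covariance, the original network already generalizes from one image at a nearly optimal rate.

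Several questions remain. We do not know the best function $\Phi$ in Theorem~\ref{thm:main}. We also do not know whether the rate of Theorem~\ref{thm:gauss} holds for Fourier or Radon measurements, or for the original network with a Gaussian matrix and a tridiagonal covariance. Our constants grow quickly with depth, so the results describe the dependence on dimension and do not give numerical certificates at practical sizes. Finally, Theorem~\ref{thm:low} concerns uniform bounds. Whether gradient-based training finds the overfitting parameters is open.

\section{Appendix: Preliminaries}\label{app:pre}

\subsection{Gaussian Inequalities}

Let $G$ be a standard Gaussian vector in $\R^d$, with law $\mu$. We use three classical facts, whose constants do not depend on $d$.
\begin{enumerate}
\item \emph{Transport}~\cite{Tal}. Every law $Q$ has a coupling $(Y,G)$ with $\mu$ such that $\E\norm{Y-G}_2^2\le2\,\mathrm{KL}(Q\|\mu)$.
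\item \emph{Concentration}~\cite{Led}. If $\mu(\mathcal A)\ge1/2$, then $\Pr(\mathrm{dist}(G,\mathcal A)>s)\le e^{-s^2/2}$.
\item \emph{Meyer's inequality}~\cite[Sec.~1.5]{Nua}. If $1<q<\infty$ and $f:\R^d\to\R^d$ is locally Lipschitz with Jacobian $\partial f$, then
\begin{equation}\label{eq:meyer}
\E|\langle G,f(G)\rangle-\tr\,\partial f(G)|^q\le C_q\big(\E\norm{f(G)}_2^q+\E\norm{\partial f(G)}_F^q\big).
\end{equation}
\end{enumerate}

\subsection{Decoupling of Compound Gaussian Priors}

The following property is a version of what ergodic theorists call extremality; see~\cite{Aus}.

\begin{lemma}\label{lem:dec}
Under Assumption~\ref{as:data} there is a concave nondecreasing $\omega$ with $\omega(0+)=0$, depending only on $\kappa,h,\tau$, such that the following holds. For every random variable $T$ jointly distributed with $X\sim\mathcal D$, there is $X'\sim\mathcal D$, on an extended probability space and independent of $T$, with
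\[
\E\rms{X-X'}\le\omega(I(T;X)/n).
\]
For a regular prior one may take $\omega(t)=C\sqrt t$ with $C=C(\kappa)$.
\end{lemma}
\begin{proof}
Write $\bm\chi=\Sigma_1^{1/2}G_1$ and $(\bm u^\star,\bm\nu)=\Sigma_2^{1/2}G_2$, with $G_1,G_2$ independent and standard. We may take $(G_1,G_2)$ conditionally independent of $T$ given $X$. Put $nt=I(T;X)$. Then $I(T;G_1)+I(T;G_2\mid G_1)=nt$.

Apply the transport inequality to the law of $G_1$ given $T$, drawing $G_1'$ using only $(T,G_1)$ and fresh randomness. Apply it again to the law of $G_2$ given $(T,G_1,G_1')$, which equals its law given $(T,G_1)$. This produces standard Gaussian vectors $G_1'$, independent of $T$, and $G_2'$, independent of $(T,G_1,G_1')$, with
\[
\E\rms{G_1-G_1'}^2+\E\rms{G_2-G_2'}^2\le2t.
\]
Build $\bm\chi',\bm u',\bm\nu'$ and $X'$ from $(G_1',G_2')$. Split the spectra of $\Sigma_1,\Sigma_2$ at level $s$. In each eigendirection, $G_i-G_i'$ has second moment at most $4$. Hence
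\[
\E\rms{(\bm\chi,\bm u^\star,\bm\nu)-(\bm\chi',\bm u',\bm\nu')}^2\le2st+12\tau(s).
\]
Let $\tilde h$ be $B$-Lipschitz and bounded by $B$. Then
\[
\bm c-\bm c'=\tilde h(\bm\chi)\odot(\bm u^\star-\bm u')+(\tilde h(\bm\chi)-\tilde h(\bm\chi'))\odot\bm u'+(h-\tilde h)(\bm\chi)\odot\bm u^\star-(h-\tilde h)(\bm\chi')\odot\bm u'.
\]
In each of the last three terms the two factors are independent. Therefore
\[
\E\rms{X-X'}\le C(1+B)\sqrt{st+\tau(s)}+C\big(\E(h-\tilde h)^2(\chi_1)\big)^{1/2}.
\]
Let $\omega(t)$ be the infimum of the right side over $s$ and $\tilde h$. It is concave and nondecreasing. Choosing $\tilde h$, then $s$, then $t$ shows that $\omega(0+)=0$. For a regular prior take $\tilde h=h$ and $s=\kappa$, where $\tau(s)$ may be replaced by $0$.
\end{proof}

\subsection{From Decoupling to Generalization}

\begin{lemma}\label{lem:red}
Let Assumptions~\ref{as:net} and~\ref{as:data} hold. Let $\widehat\Theta\in\Omega$ and an event $\mathcal B$ depend on $\mathcal S$, and let $0<r\le1$. There are $\widetilde\Theta\in\Omega$ with $\norm{\widetilde\Theta-\widehat\Theta}\le r$, and vectors $X_i'\sim\mathcal D$, each independent of $\widetilde\Theta$, such that
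\begin{align}
\frac1{N_s}\sum_i\E\rms{X_i-X_i'}&\le\omega\big(\gamma\ln(15\kappa/r)\big),\label{eq:red1}\\
\E\big[1_{\mathcal B}\,\GE(\widehat\Theta)\big]&\le\frac1{N_s}\sum_i\E\big[1_{\mathcal B}\,|\mathcal E(X_i,\widehat\Theta)-\mathcal E(X_i',\widetilde\Theta)|\big].\label{eq:red2}
\end{align}
If $\mathcal B$ is the sure event and $\widehat\Theta$ is possibly randomized, one may instead take $\widetilde\Theta=\widehat\Theta$, with $\omega\big((1+I(\widehat\Theta;\mathcal S))/(nN_s)\big)$ on the right of \eqref{eq:red1}.
\end{lemma}
\begin{proof}
Cover $\Omega$ by at most $(5\kappa/r)^W$ compact subsets of diameter at most $r$. On $\mathcal B$ let $\sigma\in\{-1,1\}$ be the sign of $\mathcal L(\widehat\Theta)-\mathcal L_{\mathcal S}(\widehat\Theta)$, and off $\mathcal B$ let $\sigma=0$. Let $T$ consist of $\sigma$ and the first subset containing $\widehat\Theta$. Let $\widetilde\Theta$ be a fixed maximizer of the continuous function $\sigma\mathcal L$ on that subset, so that $\widetilde\Theta$ is a function of $T$.

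Since the $X_i$ are independent,
\[
\sum_iI(T;X_i)\le I(T;\mathcal S)\le W\ln(15\kappa/r).
\]
Apply Lemma~\ref{lem:dec} to each pair $(T,X_i)$. Concavity of $\omega$ gives \eqref{eq:red1}. Next, $1_{\mathcal B}\GE(\widehat\Theta)\le\sigma(\mathcal L(\widetilde\Theta)-\mathcal L_{\mathcal S}(\widehat\Theta))$, and $\E[\sigma\mathcal L(\widetilde\Theta)]=\E[\sigma\mathcal E(X_i',\widetilde\Theta)]$ because $X_i'$ is independent of $T$. This gives \eqref{eq:red2}. For the last claim use $T=(\sigma,\widehat\Theta)$.
\end{proof}

\section{Appendix: Proof of Theorems~\ref{thm:main} and~\ref{thm:cert}}\label{app:main}

Both proofs bound the right side of \eqref{eq:red2}. The first takes the decoupled signal as the reference, and the second takes the training signal.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\widehat\Theta$ be a measurable maximizer of $\GE$, and apply Lemma~\ref{lem:red} with the sure event. Conditionally on $\widetilde\Theta$, the vector $X_i'$ has law $\mathcal D$. Apply Definition~\ref{def:stable} conditionally, with $(X_i',\widetilde\Theta)$ as the unprimed pair and $(X_i,\widehat\Theta)$ as the arbitrary pair. By Theorem~\ref{thm:stable} and the Lipschitz property of the loss, for every $\eta>0$,
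\[
\E|\mathcal E(X_i,\widehat\Theta)-\mathcal E(X_i',\widetilde\Theta)|\le\eta+C_\eta\big(\E\rms{X_i-X_i'}+r\big).
\]
Thus \eqref{eq:main} holds with
\[
\Phi(\gamma)=\inf_{\eta>0,\ 0<r\le1}\Big\{\eta+C_\eta r+C_\eta\,\omega\big(\gamma\ln(15\kappa/r)\big)\Big\}.
\]
Choosing $\eta$, then $r$, then $\gamma$ shows that $\Phi(0+)=0$. The last claim of Lemma~\ref{lem:red} gives \eqref{eq:pac} in the same way, since $\ln(15\kappa/r)\ge1$ and $I(\widehat\Theta;\mathcal S)\le\E\,\mathrm{KL}(Q_{\mathcal S}\|\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $\Lambda$ be as in Proposition~\ref{prop:explicit}. Let $\widehat\Theta$ maximize the upper semicontinuous function $\GE-\Lambda O_M(\mathcal S,\cdot)$, and let $\mathcal B$ be the event that the maximum is positive. Apply Lemma~\ref{lem:red} with $r=\sqrt\gamma$. Proposition~\ref{prop:explicit}, with reference run $(A,\widehat\Theta,X_i)$, gives
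\[
|\mathcal E(X_i,\widehat\Theta)-\mathcal E(X_i',\widetilde\Theta)|\le\Lambda\big(\rms{X_i-X_i'}+(1+\rms{X_i})\sqrt\gamma+O_M(X_i,\widehat\Theta)\big).
\]
Insert this in \eqref{eq:red2}, move the $O_M$ term to the left, and use \eqref{eq:red1} with $\omega(t)=C\sqrt t$. The resulting bound is $C\Lambda\sqrt{\gamma\ln(e/\gamma)}$. Enlarging the constant in $\Lambda$ completes the proof.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

We first show that all entries are small for a fixed parameter. Write $Y\prec a$ if $(\E|Y|^q)^{1/q}\le C_{q,\eta}n^\eta a$ for all $q\ge1$ and $\eta>0$. The expectation is over both $A$ and $X$, and the constants are uniform in $\Theta$ and in coordinate indices. This relation is preserved by sums and products of boundedly many terms, and by maxima over $n$ terms. The quantities $\norm A_2$, $\norm{\bm c}_\infty$ and $\rms X$ are $\prec1$. Hence $\bm u_\ell,\bm x_\ell,\bm v_\ell,\bm w_\ell$ have Euclidean norm $\prec\sqrt n$.

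\begin{lemma}\label{lem:gdeloc}
In the setting of Theorem~\ref{thm:gauss}, without assuming (a) or (b), $\norm{\bm u_\ell}_\infty+\norm{\bm w_\ell}_\infty\prec1$ for each fixed $\Theta$ and $0\le\ell\le KJ$.
\end{lemma}
\begin{proof}
We use induction on $\ell$, assuming the claim for $0\le k<\ell$. Fix $j$, let $\bm a$ be the $j$th column of $A$, and let $\partial$ denote the Jacobian with respect to $\bm a$. All features are locally Lipschitz in $\bm a$.

Apply Proposition~\ref{prop:explicit} at step $\ell-1$ with $X'=X$, $\Theta'=\Theta$ and $\Delta=\epsilon\,\bm b\bm e_j^T$. Take $M$ to be one more than the largest entry magnitude of the earlier $\bm u_k,\bm w_k$, so that $M\prec1$ and $\Lambda\prec1$. Letting $\epsilon\to0$ gives, almost everywhere,
\[
\norm{(\partial\bm z_\ell)\bm b}_2\le\Lambda\sum_{k=-1}^{\ell-1}\big(\norm{\bm c-\bm x_k}_\infty\norm{\bm b}_2+|\langle\bm b,\bm v_k\rangle|\big).
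\]
Square this and sum over an orthonormal basis of vectors $\bm b\in\R^m$. We obtain $\norm{\partial\bm z_\ell}_F\prec\sqrt n$. In the same way, $\norm{\partial\bm u_{\ell-1}}_F\prec\sqrt n$ if $\ell\ge1$.

Drop the index $\ell$. Since $w_j=\langle\bm a,\bm v\rangle$, we may apply \eqref{eq:meyer} with $G=\sqrt m\,\bm a$ and $f=\bm v/\sqrt m$, conditionally on $X$ and the other columns. This shows that
\begin{equation}\label{eq:stein}
\norm{\partial\bm v}_F\prec n\qquad\text{implies}\qquad w_j-\frac1m\tr\,\partial\bm v\prec1.
\end{equation}
Differentiating $\bm v=A(\bm c-\bm x)+\bm\nu$ gives $\partial\bm v=(c_j-x_j)I-A\,\partial\bm x$.

\emph{Case $J\nmid\ell$.} Here $\bm u=\bm u_{\ell-1}$, so $\norm{\bm u}_\infty+\norm{\bm x}_\infty\prec1$ and $\norm{\partial\bm x}_F\prec\sqrt n$. Thus $\norm{\partial\bm v}_F\prec\sqrt n$ and $|\tr\,\partial\bm v|\le\sqrt m\norm{\partial\bm v}_F\prec n$. By \eqref{eq:stein}, $w_j\prec1$.

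\emph{Case $J\mid\ell$.} Put $S=ZPZ$ and $R=(I+ASA^T)^{-1}$. By \eqref{eq:normal}, $\bm x=SA^T\bm v$. Differentiating this identity and solving for $\partial\bm v$ gives
\[
\partial\bm v=(c_j-x_j)R-RA\Big[\big(\Diag(\bm u)+ZP\,\Diag(\bm w)\big)\partial\bm z+S\bm e_j\bm v^T\Big].
\]
We do not yet control $\norm{\bm u}_\infty$ or $\norm{\bm w}_\infty$, but Euclidean norms suffice. Indeed, $\norm{\Diag(\bm u)\partial\bm z}_*\le\norm{\bm u}_2\norm{\partial\bm z}_F\prec n$, and likewise for $\bm w$. So the second term has nuclear norm $\prec n$. The first has Frobenius norm at most $\sqrt m\norm{\bm c-\bm x}_2\prec n$. By \eqref{eq:stein},
\[
w_j-\beta(c_j-x_j)\prec1,\qquad\beta=\tr(R)/m\in[0,1].
\]
Since $\beta$ does not depend on $j$, the vector $\bm q=\bm w+\beta\bm x$ satisfies $\norm{\bm q}_\infty\prec1$. Now \eqref{eq:normal} and the Woodbury identity give
\[
\bm u=(P^{-1}+\beta Z^2)^{-1}Z\bm q=\big(P-\beta PZ(I+\beta S)^{-1}ZP\big)Z\bm q.
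\]
The matrix $I+\beta S$ is tridiagonal with spectrum in $[1,1+\kappa^3]$. Put $\theta=1/(1+\kappa^3)$. As in~\cite{DMS}, the series $(I+\beta S)^{-1}=\theta\sum_{k\ge0}(I-\theta(I+\beta S))^k$ shows that entry $(i,i')$ of the inverse is at most $(1-\theta)^{|i-i'|}$ in magnitude. Every factor in the last display therefore has bounded absolute row sums. Hence $\norm{\bm u}_\infty\prec1$, and then $\norm{\bm w}_\infty=\norm{\bm q-\beta\bm x}_\infty\prec1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume that $n$ is large. Set $M=n^\eta$ and $\kappa_1=3+\sqrt\kappa$, so that $\Pr(\norm A_2>\kappa_1)\le e^{-m}$. Let $\Lambda$ be as in Proposition~\ref{prop:explicit} for matrices of norm at most $\kappa_1$. It suffices to prove the bound $C\Lambda^2\sqrt{\gamma\ln n}$ and then rescale $\eta$.

For fixed $A$, apply Lemma~\ref{lem:red} to a maximizer $\widehat\Theta$ of $\GE$, with $r=1/n$ and the sure event. The right side of \eqref{eq:red1} is at most $C\sqrt{\gamma\ln n}$. Also, $N_s\le n$ implies
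\begin{equation}\label{eq:small}
1/n\le\sqrt W/n\le\sqrt\gamma.
\end{equation}

\textbf{Part (a).} Call $(A,X)$ \emph{good} if $\norm A_2\le\kappa_1$ and, for every $\Theta\in\Omega$ and $\ell\ge0$, all entries of $\bm u_\ell,\bm w_\ell$ are at most $M$ in magnitude. If $\norm A_2\le\kappa_1$ and $\norm X_2\le n$, these entries are at most $Cn$ for every $\Theta$. Proposition~\ref{prop:explicit} then shows that they are $n^{C}$-Lipschitz in $\Theta$. Since $W\le\kappa$, an $n^{-C}$-net of $\Omega$ has polynomial size. Lemma~\ref{lem:gdeloc}, Markov's inequality with a high moment, and a union bound over the net show that $(A,X)$ is good with probability at least $1-Cn^{-3}$.

Hence, with probability at least $1-C/n$ over $A$, the conditional probability that $(A,X)$ is not good is at most $n^{-2}$. Fix such an $A$. When $(A,X_i)$ and $(A,X_i')$ are both good, Proposition~\ref{prop:explicit} gives
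\[
|\mathcal E(X_i,\widehat\Theta)-\mathcal E(X_i',\widetilde\Theta)|\le\Lambda\big(\rms{X_i-X_i'}+(1+\rms{X_i})/n\big).
\]
Otherwise the difference is at most $C(\rms{X_i}+\rms{X_i'})$, which contributes at most $C/n$ to the mean by Cauchy--Schwarz. Now \eqref{eq:red1}, \eqref{eq:red2} and \eqref{eq:small} give the claim.

\textbf{Part (b).} The net may now be exponentially large. We will instead compare the network with one whose matrix is slightly different, and use oddness to show that the difference is small.

Fix a $(1/n)$-net $\mathcal N\subset\Omega$ with $|\mathcal N|\le(3\kappa n)^W$. For $\Theta\in\mathcal N$, let $\mathcal A_\Theta$ be the set of matrices of norm at most $\kappa_1$ for which $\E_XO_M(X,\Theta)\le1/n$. By Lemma~\ref{lem:gdeloc}, $\Pr(A\in\mathcal A_\Theta)\ge1/2$. Apply Gaussian concentration to $\sqrt m\,A$ and take a union bound. With probability at least $1-C/n$, we have $\norm A_2\le\kappa_1$, and every $\Theta\in\mathcal N$ has a matrix $A_\Theta\in\mathcal A_\Theta$ with
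\[
\norm{A-A_\Theta}_F\le C\sqrt{W\ln(n)/n}.
\]
Fix such an $A$ and these matrices.

Let $f(X)$ be any of the vectors $\bm c-\bm x_k$ or $\bm v_k$ in the run $(A_\Theta,\Theta,X)$. It is odd because the network is symmetric. For a unit vector $\bm b$, let $T\in\{-1,1\}$ be the sign of $\langle\bm b,f(X)\rangle$, and take $X'$ from Lemma~\ref{lem:dec}. Then $\E[T\langle\bm b,f(X')\rangle]=0$, so Proposition~\ref{prop:explicit} gives
\[
\E|\langle\bm b,f(X)\rangle|\le\sqrt n\,\E\rms{f(X)-f(X')}\le2\Lambda\sqrt n\,\big(\omega(1/n)+1/n\big)\le C\Lambda.
\]
For a fixed matrix $B$ and an independent standard Gaussian $G$, it follows that
\[
\E\norm{Bf(X)}_2=\sqrt{\pi/2}\;\E|\langle B^TG,f(X)\rangle|\le C\Lambda\norm B_F.
\]
Take $B=\Delta$ or $\Delta^T$, where $\Delta=A-A_\Theta$. By \eqref{eq:small}, each term of $D_{KJ}$ that involves $\Delta$ has mean at most $C\Lambda\sqrt{W\ln n}/n\le C\Lambda\sqrt{\gamma\ln n}$.

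Finally, let $\Theta_0\in\mathcal N$ be nearest to $\widetilde\Theta$. Then $X_i'$ is independent of $\Theta_0$, and both $\widehat\Theta$ and $\widetilde\Theta$ are within $2/n$ of $\Theta_0$. Compare each of the runs $(A,\widehat\Theta,X_i)$ and $(A,\widetilde\Theta,X_i')$ with the reference run $(A_{\Theta_0},\Theta_0,X_i')$. Proposition~\ref{prop:explicit} gives
\[
\E|\mathcal E(X_i,\widehat\Theta)-\mathcal E(X_i',\widetilde\Theta)|\le C\Lambda\big(\E\rms{X_i-X_i'}+1/n+\Lambda\sqrt{\gamma\ln n}\big).
\]
The claim follows from \eqref{eq:red1}, \eqref{eq:red2} and \eqref{eq:small}.
\end{proof}

\section{Appendix: Proof of Theorem~\ref{thm:low}}\label{app:low}

The sensing matrix will couple one special coordinate to all the others. \textbf{Step (1)} defines the example and \textbf{Step (2)} solves its Tikhonov layer. \textbf{Step (3)} permutes the entries of $P$ so that the special coordinate is large on the training signals, without changing the actual loss. \textbf{Step (4)} computes the limiting loss. \textbf{Steps (5)} and \textbf{(6)} show that the large coordinate changes this loss by a constant in cases (a) and (b). \textbf{Step (7)} concludes.

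\begin{proof}[Proof of Theorem~\ref{thm:low}]
\textbf{Step (1).} Let $n=4k+1$. Divide the coordinates into a coordinate $0$, then $k$ pairs, and $2k$ further coordinates. Define
\[
t(\lambda,z)=\frac{\lambda z^2}{1+\lambda z^2},\qquad
\zeta(r)=\begin{cases}\mathcal P_{0,1}(\sqrt{2/3}\,r)&\text{in case (a),}\\ \mathcal P_{0,1}(\sqrt{2/3}\,|r|)&\text{in case (b).}\end{cases}
\]
Assign $(\lambda_j,\alpha_j)=(1,\alpha_+)$ to the first member of each pair, $(2,\alpha_+)$ to the second, and $(3,-\alpha_-)$ to the last $2k$ coordinates. In scalar expectations, $(\lambda,\alpha)$ denotes $(\lambda_j,\alpha_j)$ for a uniformly random $j\ne0$, and $r$ is an independent standard normal variable. Choose the constants $\alpha_\pm>0$ so that
\begin{equation}\label{eq:bal}
\E\alpha^2=1,\qquad\E[\alpha\,t(\lambda,\zeta(r))\,r]=0
\end{equation}
in case (a). Then \eqref{eq:bal} also holds in case (b), where $\zeta$ is even.

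Let $\bm p$ be the unit vector with $p_0=0$ and $p_j=\alpha_j/\sqrt{4k}$ for $j\ne0$. Set
\[
Q=I+\tfrac12(\bm e_0\bm p^T+\bm p\bm e_0^T),\qquad A=Q^{1/2},\qquad\bm c=Q^{-1}\bm r,\qquad\bm r\sim\mathcal N(\bm 0,I).
\]
The eigenvalues of $Q$ are $1/2$, $1$ and $3/2$. We have $A^T\bm y=\bm r$, $\bm z_0=\zeta(\bm r)$ and
\begin{equation}\label{eq:cr}
\norm{\bm c-\bm r}_2\le|r_0|+|\langle\bm p,\bm r\rangle|.
\end{equation}
Let $\Theta_0$ have $P=\Diag(\lambda_j)$, all $\mathcal V_\ell=0$, $\delta_1=\delta$ and all other step sizes zero. The absolute constants $\delta\ge1$ and $\lambda_0\in(0,1/2)$ are fixed in Step (5), and $\kappa$ is then taken large enough. For any $K$ and $J$, the output is $\rho_{c_{\max}}(\bm z_1\odot\mathcal T_{\bm y}(\bm z_1))$.

\textbf{Step (2).} For any scale variable $\bm z$, put
\[
t_j=t(\lambda_j,z_j),\qquad H=\sum_jp_jt_jr_j,\qquad V=\sum_jp_j^2t_j\in[0,1].
\]
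By \eqref{eq:normal}, $\bm x=\bm z\odot\mathcal T_{\bm y}(\bm z)$ satisfies $x_j=\lambda_jz_j^2w_j$ with $\bm w=\bm r-Q\bm x$. Solving these equations gives $x_j=t_jq_j$ and $w_j=(1-t_j)q_j$, where
\begin{equation}\label{eq:solve}
q_0=\frac{r_0-H/2}{1-Vt_0/4},\qquad q_j=r_j-\tfrac12p_jt_0q_0\quad(j\ne0).
\end{equation}
The vector $\bm d=\bm u\odot\bm w$ has entries $d_j=\lambda_jz_j(1-t_j)^2q_j^2\ge0$. Also $\langle\bm x,\bm w\rangle\ge0$, so $\frac12\norm{\bm x}_2^2\le\langle\bm x,Q\bm x\rangle\le\langle\bm x,\bm r\rangle$ and $\norm{\bm x}_2\le2\norm{\bm r}_2$. From now on $H$, $q_0$ and $\bm d$ refer to the first solve, with $\bm z=\bm z_0$.

\textbf{Step (3).} Let $f_\lambda(r)=t(\lambda,\zeta(r))r$. For a given pair, let $(r',r'')$ be its two entries in the $i$th training vector $\bm r_i$, and put
\[
Y_i=(f_2-f_1)(r'')-(f_2-f_1)(r').
\]
Obtain $\widehat\Theta$ from $\Theta_0$ by exchanging the two values $\lambda_j$ in every pair for which $\sum_iY_i<0$. These exchanges preserve $Q$ and the prior, so $\mathcal L(\widehat\Theta)=\mathcal L(\Theta_0)$. Let $\widetilde{\bm r}$ be the first training vector with the same exchanges applied. Writing $\mathcal E(\bm r)$ for the loss of $\Theta_0$, we get
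\begin{equation}\label{eq:gap}
\E\sup_\Theta\GE(\Theta)\ge|\E\,\mathcal E(\widetilde{\bm r})-\E\,\mathcal E(\bm r)|.
\end{equation}

Consider any sequence along which $N_s\to\infty$ and $n/N_s\to\infty$. The pairs and the single coordinates of $\widetilde{\bm r}$ are independent, and the single coordinates are standard normal. Relative to the standard normal law, each pair has a density that is at most $2$ and tends pointwise to $1$, by the central limit theorem for $\sum_{i\ge2}Y_i$. So for both $\bm r$ and $\widetilde{\bm r}$, Chebyshev's inequality gives a law of large numbers: the average over $j\ne0$ of any function of $(\lambda_j,\alpha_j,r_j)$ of polynomial growth converges in probability to its scalar expectation.

Under both laws $H$ has bounded variance. Under the law of $\bm r$ it has mean zero, by \eqref{eq:bal}, and variance at most $1$. A pair contributes $\alpha_+(f_1(r')+f_2(r''))/\sqrt{4k}$ to $H$, and $f_1(r')+f_2(r'')$ equals $Y_1/2$ plus a term that the exchange does not affect. The exchange raises the mean of $Y_1$ from $0$ to $\E|\sum_iY_i|/N_s\asymp N_s^{-1/2}$. Hence, by \eqref{eq:solve},
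\begin{equation}\label{eq:q0}
q_0=\mathcal O_{\Pr}(1)\ \text{ for }\bm r,\qquad|q_0|\asymp\sqrt{n/N_s}\ \text{ with probability tending to one for }\widetilde{\bm r}.
\end{equation}

\textbf{Step (4).} Under both laws, \eqref{eq:q0} gives $\max_j|p_jq_0|=o_{\Pr}(1)$. Thus, uniformly in $j\ne0$,
\[
d_j=d(\lambda_j,r_j)+o_{\Pr}(1)(1+r_j^2),\qquad d(\lambda,r)=\frac{\lambda\zeta(r)\,r^2}{(1+\lambda\zeta(r)^2)^2}\le r^2.
\]
Since $\E r^4=3<4$, the projection $\rho_{2\sqrt n}$ is inactive with probability tending to one, provided that $d_0=o_{\Pr}(\sqrt n)$. The clipping $\mathcal P_{-2,2}$ never affects $\bm z_1$, because $\bm d\ge\bm 0$ and $\delta\ge1$. In these situations $\bm z_1=\min(1,\bm z_0+\delta\bm d)$. The factors $t_j^+=t(\lambda_j,[\bm z_1]_j)$ of the final solve then satisfy
\begin{equation}\label{eq:T}
t_j^+=T(\lambda_j,r_j)+o_{\Pr}(1)(1+r_j^2)\qquad\text{uniformly in }j\ne0,
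\end{equation}
where $T=T_\delta$ and $T_\delta(\lambda,r)=t\big(\lambda,\min(1,\zeta(r)+\delta d(\lambda,r))\big)$.

Suppose that \eqref{eq:T} holds for some function $T$ with values in $[0,1]$. Define
\[
a=\E[\alpha Tr],\qquad v=\E[\alpha^2T],\qquad F(s)=\E|T\cdot(r+\alpha s)-r|.
\]
Apply \eqref{eq:solve} to $\bm z_1$ and use the law of large numbers. For $j\ne0$, entry $j$ of the final estimate is $t_j^+(r_j+\alpha_js+o_{\Pr}(1))$, where $s=at_0^+/(4-vt_0^+)$. Coordinate $0$ contributes $o_{\Pr}(1)$ to the loss. The output projection is inactive with probability tending to one, since $\norm{\bm x}_2\le2\norm{\bm r}_2$. By \eqref{eq:cr}, whose right side is unchanged by the exchanges, we may replace $\bm c$ by $\bm r$. The law of large numbers for $F(s)$ is uniform over bounded $s$, as the summands are uniformly Lipschitz in $s$. Therefore
\begin{equation}\label{eq:limit}
\mathcal E=F\Big(\frac{at_0^+}{4-vt_0^+}\Big)+o_{\Pr}(1).
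\end{equation}
The error also tends to zero in mean, because $\mathcal E\le4\rms{\bm r}$ and the exchanges preserve this norm.

\textbf{Step (5).} Consider case (a), with $n^{3/4}\le N_s=o(n)$. Then $d_0=\mathcal O_{\Pr}(n/N_s)=o_{\Pr}(\sqrt n)$, so \eqref{eq:limit} holds with $T=T_\delta$ under both laws.

We now fix $\delta$. The ratio $t(\lambda,z)/t(\lambda,1)=z^2(1+\lambda)/(1+\lambda z^2)$ is strictly increasing in $\lambda$ for $0<z<1$. Hence $\varrho(\lambda)=\E_r[f_\lambda(r)]/t(\lambda,1)$ is positive and strictly increasing. By \eqref{eq:bal},
\[
\varrho(3)\,\E[\alpha\,t(\lambda,1)]=\E\big[\alpha\,t(\lambda,1)(\varrho(3)-\varrho(\lambda))\big]>0.
\]
As $\delta\to\infty$, $T_\delta\to t(\lambda,1)1\{r>0\}$. So we may fix $\delta$ such that $a>0$ and $\E[\alpha T]>0$. Since $T<1$, and $T>0$ only when $r>0$, we have $F'(0)=-\E[\alpha T]<0$. Being convex, $F$ is then strictly decreasing on some interval $[0,s_0]$. Since $t_0^+\le\lambda_0$, we may fix $\lambda_0$ so small that the argument of $F$ in \eqref{eq:limit} always lies in this interval. Then
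\[
\mathcal E=F_*(z^+)+o_{\Pr}(1),\qquad z^+=[\bm z_1]_0,
\]
where $F_*$ is a fixed, continuous and strictly decreasing function on $[0,1]$.

Under both laws, $z^+=0$ when $r_0\le0$. For $\widetilde{\bm r}$, \eqref{eq:q0} shows that $z^+=1\{r_0>0\}$ with probability tending to one. Thus
\[
\E\,\mathcal E(\widetilde{\bm r})\to\tfrac12(F_*(0)+F_*(1)).
\]
For $\bm r$, consider the event that $|H|\le2$ and $0<r_0<1/(2+18\delta)$. Since $H$ and $r_0$ are independent, its probability is at least a constant $p_*>0$. On this event $|q_0|\le3$, and so $z^+\le r_0(1+9\delta)\le1/2$. Hence
\[
\liminf\E\,\mathcal E(\bm r)\ge\tfrac12(F_*(0)+F_*(1))+p_*\big(F_*(1/2)-F_*(1)\big).
\]
The lower limit of \eqref{eq:gap} is therefore at least a positive absolute constant.

\textbf{Step (6).} Consider case (b), with $n^{1/4}\le N_s=o(\sqrt n)$ and the same $\delta,\lambda_0$. For $\bm r$ we have $d_0=\mathcal O_{\Pr}(1)$, so \eqref{eq:T} holds with $T=T_\delta$. For $\widetilde{\bm r}$ we have $\zeta(r_0)>0$ almost surely, so \eqref{eq:q0} gives $d_0/\sqrt n\to\infty$ in probability. The projection $\rho_{2\sqrt n}$ then multiplies the whole gradient by $o_{\Pr}(1)$, and \eqref{eq:T} holds with $T=T_0=t(\lambda,\zeta(r))$.

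Both $T_\delta$ and $T_0$ are even in $r$, so $a=0$ in \eqref{eq:limit}. Since $F(0)=\E[(1-T)|r|]$, the right side of \eqref{eq:gap} converges to $\E[(T_\delta-T_0)|r|]>0$.

\textbf{Step (7).} Let $\varepsilon_0$ be half the smaller of the constants from Steps (5) and (6). The quantity $\E\sup_\Theta\GE(\Theta)$ is nonincreasing in $N_s$, because an empirical mean is the average of its leave-one-out means. If (a) failed for every $c_0$, there would be a sequence with $n\to\infty$ and $N_s=o(n)$ along which this quantity is below $\varepsilon_0$. Increasing $N_s$ to at least $n^{3/4}$ would contradict Step (5). The same argument, with $n^{1/4}$ and Step (6), proves (b).
\end{proof}

\end{document}
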